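# On the FirstFit Algorithm for Online Coloring of Almost-Unit Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** On closed unit-length intervals, the FirstFit coloring algorithm has asymptotic competitive ratio 2. Krekelberg and Liu (2025) modeled an infinitesimal uncertainty in the lengths by mixing open and closed unit intervals, and bounded the ratio in that model by $7/3$. We ask what happens when the uncertainty is small but positive. For closed intervals with lengths in $[1,1+\varepsilon]$ and small $\varepsilon>0$, the ratio was only known to lie between 2 and 3.

We prove that the asymptotic ratio tends to exactly $17/7$ as $\varepsilon\to0^+$. It is therefore discontinuous at $\varepsilon=0$, and the open/closed model is not its limit. For unit intervals with integral endpoints that are each perturbed by less than $1/2$, FirstFit uses at most $\frac{17}{7}\omega$ colors, where $\omega$ is the optimal number of colors. This is tight up to an additive constant, however small the positive perturbation allowed. We also show that FirstFit uses at most $\frac52\omega$ colors on closed intervals with lengths in $[1,\frac32]$.

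## 1 Introduction

In *online interval coloring*, intervals of the real line arrive one at a time. Each must be colored on arrival so that intersecting intervals get different colors. The number of colors used is compared with the offline optimum $\omega$, which is the largest number of intervals that share a point. The FirstFit algorithm always takes the smallest admissible color. This work concerns FirstFit on intervals whose lengths are almost equal.

On closed unit intervals, FirstFit uses $2\omega-1$ colors in the worst case [1, 5]. Krekelberg and Liu [9] considered unit intervals that may be open or closed. One of their motivations is what they call *$\varepsilon$-uncertainty*: a closed unit interval is infinitesimally longer than an open one and can contain it properly. In their model, the asymptotic ratio of FirstFit is at most $7/3$.

This motivation suggests a question that the open/closed model does not settle: *how much does an arbitrarily small, but positive, uncertainty in the lengths cost FirstFit?* Let $\mathrm{CR}(\varepsilon)$ be the asymptotic competitive ratio of FirstFit on closed intervals with lengths in $[1,1+\varepsilon]$. That is, take the largest number of colors used on such an instance with optimum $\omega$, divide by $\omega$, and take the upper limit as $\omega\to\infty$. We have $\mathrm{CR}(0)=2$, and we determine $\lim_{\varepsilon\to0^+}\mathrm{CR}(\varepsilon)$.

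#### Related work

For arbitrary lengths, the optimal online algorithm of Kierstead and Trotter [8] uses $3\omega-2$ colors. Chybowska-Sokół et al. [2] introduced the problem with lengths in $[1,\sigma]$ and gave an algorithm with asymptotic ratio $1+\sigma$ for rational $\sigma$. Their guarantee tends to 2 as the uncertainty vanishes.

**FirstFit.** For arbitrary lengths, the ratio of FirstFit is at least 5 [7]. The long-standing upper bound of 8 [10] has recently been lowered to $3+2\sqrt2$ [6]. Curbelo [3] proved an upper bound of 4 when only two lengths occur. For open/closed unit intervals, Biró and Curbelo showed that $2\omega$ colors can be forced (see [9]). For lengths in $[1,\sigma]$, counting neighbors gives at most $\lceil\sigma+1\rceil\omega$ colors [2]. To our knowledge, the best previous bounds for $0<\varepsilon\le1$ were $2\le \mathrm{CR}(\varepsilon)\le3$.

**FirstFit and counting.** The column construction of Pemmaraju, Raman and Varadarajan [11] searches for a point covered by many colors. Krekelberg and Liu [9] count around an extremal *pivot* interval and trade off the bounds given by different pivots. Our upper bounds draw on both ideas, since we use extremal intervals to select a few points and then count the colors at these points. Our lower bound uses slightly translated copies of a pattern, as the classical unit-interval examples do [1, 5]. No result from these papers is needed in the proofs.

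#### Our contribution

We first consider unit intervals whose integral endpoints are perturbed.

**Theorem 1.** *Let $0<\varepsilon<\frac12$. Consider instances in which every interval has the form $[n+\alpha,\,n+1+\beta]$ with $n\in\mathbb Z$ and $|\alpha|,|\beta|\le\varepsilon$. FirstFit uses at most $\frac{17}{7}\omega$ colors on every such instance. For every $\omega$, there is such an instance on which it uses at least $17\lfloor(\omega-1)/7\rfloor$ colors.*

The same constant answers the question for arbitrary endpoints.

**Theorem 2.** *We have $\mathrm{CR}(\varepsilon)\ge\frac{17}{7}$ for every $\varepsilon>0$. If $0<\varepsilon\le\frac17$, then FirstFit uses at most $(\frac{17}{7}+7\varepsilon)\omega$ colors on closed intervals with lengths in $[1,1+\varepsilon]$. In particular,*
$$\lim_{\varepsilon\to0^+}\mathrm{CR}(\varepsilon)=\frac{17}{7}.$$

Since $17/7>7/3$, every positive uncertainty is strictly worse for FirstFit than the mixture of open and closed intervals. The first step of our analysis also improves the upper bound of 3 over a wider range of lengths.

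**Theorem 3.** *FirstFit uses at most $\frac52\omega$ colors on closed intervals with lengths in $[1,\frac32]$.*

#### Paper organization

Section 2 sets up the counting method, and Section 3 proves Theorem 3 as a warm-up. Section 4 contains the main upper bound. Section 5 gives the matching construction and completes Theorem 1. Section 6 proves Theorem 2, and Section 7 lists open questions.

## 2 Preliminaries, key lemmas, and the framework

Instances are finite and all intervals are closed. An interval $J$ has endpoints $\ell(J)$ and $r(J)$. A *Grundy coloring* uses the colors $1,\dots,H$ and has two properties:

- Intervals of the same color are disjoint.
- Every interval intersects an interval of each lower color.

FirstFit produces a Grundy coloring. Conversely, it reproduces any Grundy coloring when the intervals arrive in order of increasing color. From now on, every instance comes with a Grundy coloring with $H$ colors. Deleting whole color classes and renumbering the rest preserves both properties.

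A color *meets* a set if one of its intervals intersects the set, and otherwise it *misses* the set. We also say that the set meets or misses the color. A color *covers* a point $q$ if it meets $\{q\}$. The next two facts are immediate.

**Observation 4.** *For any two intervals $J$ and $K$ of the instance, $J$ meets the color of $K$, or $K$ meets the color of $J$.*

**Observation 5.** *Suppose that every interval contains an integer. Then an interval that intersects $[a,b]$ contains $a$, $b$, or an integer between them.*

**Scores.** Consider a list of points, with repetitions allowed. The *score* of a color is the number of entries of the list that it covers.

**Lemma 6 (Score bound).** *On a list of $k$ points, the scores of all colors sum to at most $k\omega$.*

*Proof.* Each point is covered by at most $\omega$ colors. ∎

An instance is *centered* if every color meets both $[-1,1]$ and $[0,2]$.

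**Lemma 7 (Five-point bound).** *Suppose that the instance is centered and every interval contains an integer. Then some point $p\in[0,1]$ lies in*

- *every interval $J\subset(-1,1)$ whose color covers neither $1$ nor $2$, and*
- *every interval $K\subset(0,2)$ whose color covers neither $-1$ nor $0$.*

*Moreover, $2H\le5\omega$.*

*Proof.* Every such $J$ contains 0, and every such $K$ contains 1. Suppose that $J$ intersects an interval with the color of $K$. That interval contains $-1$, $0$ or $1$, so it contains 1 and is $K$ itself. Symmetrically, $K$ can meet the color of $J$ only in $J$. By Observation 4, $J$ and $K$ intersect. Thus these intervals and $[0,1]$ intersect pairwise, and they have a common point $p$.

Consider the list $(-1,0,p,1,2)$. Every color covers one of $-1,0,1$ and one of $0,1,2$. If it covers only one of the four integers, that integer is 0 or 1, and the color also covers $p$. Every score is therefore at least 2, and Lemma 6 applies. ∎

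### Framework

Let
$$s=5\omega-2H$$
be the slack in the Five-point bound. Lemma 6 gives two ways to show that the slack is large.

- If every color scores at least 2 on a list of five points, then at most $s$ colors score more.
- If every color scores at least 4 on a list of ten points, then at most $2s$ colors score more.

At least $H-2\omega$ colors cover neither $-2$ nor $-1$. In Section 4 we construct lists on which these colors score more than required, and deduce that there are at most $3s$ of them. The inequality $H-2\omega\le3s$ is equivalent to $7H\le17\omega$.

## 3 Warm-up: Lengths between 1 and 3/2

#### Proof of Theorem 3

Every interval contains an integer, even after a translation or reflection. By Lemma 7, it suffices to center the instance.

Choose one interval of each color $H,H-1,\dots,t+1$ so that their common part $S=[a,b]$ has length at least 1, with $t\ge0$ as small as possible. Such a choice exists for $t=H-1$. If $t=0$, translate the instance so that $1\in S$, and it is centered.

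Let $t\ge1$. Let $J'$ and $J''$ be chosen intervals with $\ell(J')=a$ and $r(J'')=b$. Let $K$ be an interval of color $t$ that intersects $J'$.

- If $K$ is disjoint from $S$, then $K\cap J'$ has length at most $\frac12$.
- Otherwise, $K\cap S$ has length less than 1 by the choice of $t$. Neither of $K$ and $S$ then contains the other, so $K\cap S$ equals $K\cap J'$ or $K\cap J''$.

In both cases, $K$ intersects some chosen interval $J$ in a segment of length less than 1. Neither contains the other, so after a reflection $\ell(K)<\ell(J)\le r(K)<r(J)$.

We have $r(K)-\ell(J)<1$ and $r(J)-\ell(K)\le3$, and both lengths are at most 2. Hence
$$\theta:=\max\{r(K)-1,\ r(J)-2\}\le\min\{\ell(K)+1,\ \ell(J)\}.$$
Translate $\theta$ to 0. Then $K\subseteq[-1,1]$ and $J\subseteq[0,2]$. The colors up to $t$ meet both $K$ and $J$. The colors above $t$ cover 1, because $S\subseteq[0,2]$ has length at least 1. So the instance is centered. ∎

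## 4 Regular case: The upper bound of 17/7

Call an instance *regular* if it has the following three properties:

- Every interval contains an integer.
- No interval contains two of the integers $-3,\dots,3$.
- Some interval of color $H$ contains 0.

**Proposition 8.** *Every regular instance satisfies $7H\le17\omega$.*

### 4.1 Roadmap

**Center the instance.** An interval of color $H$ lies in $(-1,1)$, so every color meets $[-1,1]$. A color that misses $[0,2]$ therefore has an interval inside $(-2,0)$. Likewise, a color that misses $[-2,0]$ has an interval inside $(0,2)$. By Observation 4, these two kinds of colors cannot both exist. After a reflection about 0 if necessary, the instance is centered, and $s\ge0$ by Lemma 7.

The rest of this section uses only three facts: the instance is centered, every interval contains an integer, and no interval contains two of $-2,\dots,3$. All three are invariant under the reflection $q\mapsto1-q$.

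**Classify the colors.** The intervals containing the integer $n$ form *column $n$*. Let $C_n$ be their set of colors, and let $I_n(c)$ be the interval of color $c\in C_n$ in this column. For $-1\le n\le2$, an interval of column $n$ lies in $(n-1,n+1)$. It therefore intersects only intervals of columns $n-1$, $n$ and $n+1$.

Writing a bar for the complement in $\{1,\dots,H\}$, define
$$E=\overline{C_1\cup C_2},\qquad F=\overline{C_{-1}\cup C_0},\qquad G=\overline{C_0\cup C_1},$$
$$T=F\setminus C_{-2},\qquad T'=E\setminus C_3.$$
Since the instance is centered, $E\subseteq C_0$, $F\subseteq C_1$ and $G\subseteq C_{-1}\cap C_2$. Define also
$$L=\{c\in C_0: I_0(c)\text{ meets every color of }C_{-1}\},$$
$$R=\{c\in C_1: I_1(c)\text{ meets every color of }C_2\}.$$
Let $p$ be the point from Lemma 7, and put
$$x=\max\big(\{-1\}\cup\{\ell(I_0(c)):c\in L\}\big),\qquad y=\min\big(\{2\}\cup\{r(I_1(c)):c\in R\}\big).$$
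Thus $-1\le x\le0\le p\le1\le y\le2$.

**Lemma 9.**

(a) *The colors of $E\cup F$ cover $p$, those of $L\cup G$ cover $x$, and those of $R\cup G$ cover $y$.*

(b) *For $c\in T$, the interval $I_1(c)$ meets every color and contains $[p,y]$. Also, $T'\subseteq L$.*

(c) *We have $C_0\setminus(C_{-2}\cup C_{-1})\subseteq L$ and $C_1\setminus(C_2\cup C_3)\subseteq R$.*

*Proof.* (a) The claim for $E\cup F$ is Lemma 7, and the claims for $L$ and $R$ hold by definition. Let $g\in G$. It covers $-1$, which suffices if $L$ is empty. For $c\in L$, the interval $I_0(c)$ meets the color $g$, and it can do so only in $I_{-1}(g)$. Hence $g$ covers $x$. Symmetrically, it covers $y$.

(b) Let $c\in T$ and $d>c$. The color $d$ has an interval in column $-1$, $0$ or $1$, and this interval meets the color $c$. It cannot be in column $-1$. If it is in column 0 or 1, it intersects $I_1(c)$. The colors up to $c$ also meet $I_1(c)$. Hence $I_1(c)$ meets every color, $c\in F\cap R$, and $[p,y]\subseteq I_1(c)$. The reflected argument gives $T'\subseteq L$.

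(c) Let $c\in C_0\setminus(C_{-2}\cup C_{-1})$ and $d\in C_{-1}$. By Observation 4, $I_0(c)$ meets $d$ or $I_{-1}(d)$ meets $c$. The latter can happen only in $I_0(c)$. Either way, $I_0(c)$ meets $d$. The second inclusion is symmetric. ∎

By part (c), every color outside $C_{-2}\cup C_{-1}$ belongs to one of the disjoint sets $L$ and $T$. Therefore
$$H-2\omega\le|L|+|T|.\tag{1}$$

**Choose an orientation.** Let $W$ be the set of colors that cover neither $x$ nor 0. Since the colors of $G$ cover $x$, we have $W\subseteq C_1$. We may assume that
$$\text{for every }c\in W,\text{ the interval }I_1(c)\text{ contains }p\text{ or }y.\tag{2}$$
Indeed, if (2) fails, some color misses $[x,p]$ and has an interval inside $(p,y)$. If the reflected statement also fails, some color misses $[p,y]$ and has an interval inside $(x,p)$. This contradicts Observation 4. So (2) holds after applying $q\mapsto1-q$ to the instance and to $p$, if necessary. All notation refers to this orientation from now on.

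**The two estimates.** Lemma 12 shows that $|L|\le s$, unless $|L|+|T|\le3s$ holds already. Lemma 14 shows that $|T|\le2s$. Together with (1), they prove Proposition 8.

### 4.2 Analysis

#### Bound the size of $L$

Let $L'=\{c\in L:p\notin I_0(c)\}$.

**Lemma 10.** *We have $|L'|\le s$.*

*Proof.* Assume that $L'$ is nonempty. Choose $c\in L'$ with the largest left endpoint $x'=\ell(I_0(c))$. The colors of $C_{-1}\cup C_0$ meet $I_0(c)\subseteq[x',p]$, and all other colors cover $p$. Hence every color covers one of $x',0,p$. Every color also covers one of $p,1,2$, by Lemma 9(a) for $E$.

A color that covers $p$ also covers 0 or 1. So every color scores at least 2 on $(x',0,p,1,2)$. The colors of $L'$ cover both $x'$ and 0, so they score at least 3. ∎

Call a segment $[a,b]$ *good* if $0\le a\le p$, $y\le b\le2$, and every color scores at least 2 on $(x,0,a,1,b)$. Put
$$a^*=\max\big(\{0\}\cup\{\ell(I_1(c)):c\in W,\ y\notin I_1(c)\}\big),$$
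$$\beta(a)=\min\big(\{2\}\cup\{r(I_1(c)):c\in W,\ a\notin I_1(c)\}\big).$$
By (2), $a^*\le p$. By the definition of $a^*$, we have $\beta(a)\ge y$ for all $a\in[a^*,p]$.

**Lemma 11.** *The segment $[a^*,y]$ is good, and so is $[a,\beta(a)]$ for every $a\in[a^*,p]$.*

*Proof.* Let $[a,b]$ be one of these segments.

- A color of $W$ covers 1 and, by construction, one of $a$ and $b$.
- A color of $C_1\setminus W$ covers 1 and one of $x$ and 0.
- A color of $G$ covers $x$ and $b$.

It remains to consider $d\in C_0\setminus C_1$. Suppose that $d$ covers none of $x,a,b$. Then $a>0$, $I_0(d)\subset(x,a)$, and $d$ misses $[a,b]$. In particular $d$ does not cover $p$, so $d\notin E$. Thus $d\in C_2$, and $b<2$.

Since $a>0$ and $b<2$, the definition of $a^*$ or of $\beta(a)$, respectively, gives a color $c\in W$ with $I_1(c)\subseteq[a,b]$. This interval misses the color $d$. The color $c$ misses $[x,0]$, and $I_1(c)$ is disjoint from $I_0(d)$. So $I_0(d)$ misses the color $c$, contradicting Observation 4. ∎

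**Lemma 12.** *We have $|L|\le s$ or $|L|+|T|\le3s$.*

*Proof.* On the list $(x,0,a,1,b)$ of a good segment, the following colors score at least 3:

- every color of $L$ that meets $[a,b]$, which includes all of $L\setminus L'$;
- every color $c\in T$ with $[a,b]\subseteq I_1(c)$.

For each good segment, there are at most $s$ such colors in total.

Let $c\in T$ and $a=\ell(I_1(c))\le p$. If $a<a^*$, then $I_1(c)$ contains the good segment $[a^*,y]$. Otherwise $[a,\beta(a)]$ is good, and it either contains $I_1(c)$ or is contained in it. If it contains $I_1(c)$, then every color meets it by Lemma 9(b), and $|L|\le s$. We may therefore assume that every $I_1(c)$ with $c\in T$ contains a good segment.

Choose a finite, nonempty, inclusion-minimal family of good segments such that every $I_1(c)$ with $c\in T$ contains a member. Let $k$ be its size. We claim that no color misses three members.

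If $k\ge3$, minimality gives each member an interval $I_1(c)$, with $c\in T$, that contains it and no other member. In particular, no two members are nested. So any three members can be written as $[a,b]$, $[a',b']$, $[a'',b'']$ with $a<a'<a''$ and $b<b'<b''$. The interval $I_1(c)$ assigned to the middle one contains neither of the other two, so it lies in $(a,b'')$. All members contain 1, and hence
$$I_1(c)\subseteq[a,b]\cup[a'',b''].$$
Every color meets $I_1(c)$, which proves the claim.

Summing over the $k$ members gives $k|L|-2|L'|+|T|\le ks$. If $|L|>s$, then Lemma 10 yields
$$|L|-s\le k(|L|-s)\le2s-|T|.\qquad∎$$

#### Bound the size of $T$

We construct a list of ten points, starting with the inner eight. Let $D$ be the set of colors that miss $[p,y]$. By Lemma 9(a), a color $d\in D$ lies in none of $C_1$, $E$, $G$. Hence $d\in C_0\cap C_2$, with
$$r(I_0(d))<p\quad\text{and}\quad\ell(I_2(d))>y.$$
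Call $[a,b]$ *complete* if $0\le a\le p$, $y\le b\le2$, and every color meets $[a,b]$. The segment $[0,2]$ is complete, and so is $I_1(c)$ for every $c\in T$.

**Lemma 13.** *There are a complete segment $[a,b]$ and a threshold $t\in\{0,\dots,H\}$ with the following properties, where the colors above $t$ are called high and the others low.*

(i) *For every high $c\in C_1$, the interval $I_1(c)$ contains at least two entries of the list $(a,p,y,b)$.*

(ii) *Every low color of $D$ covers both $a$ and $b$.*

(iii) *For every $c\in T$, the interval $I_1(c)$ contains $a$ or $b$.*

(iv) *Either $b=y$, or $b\le\ell(I_2(d))$ for some $d\in D$.*

*Proof.* For $0\le t\le H$, let
$$\lambda_t=\max\big(\{0\}\cup\{\ell(I_1(c)):c\in C_1,\ c>t,\ y\notin I_1(c)\}\big),$$
$$\rho_t=\min\big(\{2\}\cup\{r(I_1(c)):c\in C_1,\ c>t,\ p\notin I_1(c)\}\big).$$
Take the least $t$ for which $[\lambda_t,\rho_t]$ is complete. It exists because $[\lambda_H,\rho_H]=[0,2]$.

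Every complete segment $[a,b]\subseteq[\lambda_t,\rho_t]$ satisfies (i). Indeed, a high interval of column 1 that avoids $y$ contains $a$ and $p$, and one that avoids $p$ contains $y$ and $b$.

Properties (iii) and (iv) follow from extremality. If $b$ cannot be decreased, or $a$ cannot be increased, without losing completeness, then no complete segment lies in $(a,b)$. This gives (iii). If $b>y$ cannot be decreased, then some color misses $[a,b)$. This color is in $D$, and it gives (iv).

Suppose first that $D$ has no low color. Take $a=\lambda_t$ and the least $b$ for which $[a,b]$ is complete. All four properties hold.

Now suppose that $D$ has a low color. Then $t\ge1$. By the minimality of $t$, we have $t\in C_1$, and $K=I_1(t)$ does not contain both $p$ and $y$. Since $K$ meets a color of $D$, it does not lie in $[p,y]$. So it contains exactly one of these two points.

*Case (1): $y\in K$.* Here $[\lambda_{t-1},\rho_{t-1}]=[\lambda_t,r(K)]$. This segment contains $[p,y]$ and is not complete, so some color of $D$ misses it. That color covers 0, so $\lambda_t>0$. Hence $\lambda_t=\ell(K')$ for a high interval $K'$ of column 1 that avoids $y$.

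Take $a=\lambda_t$ and the least $b$ for which $[a,b]$ is complete. Then $r(K)<b\le\rho_t$, and (i), (iii) and (iv) hold. A low color $d\in D$ meets $K'$, necessarily in $I_0(d)$, so it covers $a$. It also meets $K$, necessarily in $I_2(d)$, so it covers $b$. This proves (ii).

*Case (2): $p\in K$.* Symmetrically, some $d'\in D$ misses $[\ell(K),\rho_t]$, and $\rho_t=r(K')$ for a high interval $K'$ of column 1 that avoids $p$. Take $b=\rho_t$ and the largest $a$ for which $[a,b]$ is complete. Then $\lambda_t\le a<\ell(K)$, and (i) and (iii) hold. A low color of $D$ meets $K$ in column 0 and $K'$ in column 2, which gives (ii). Finally, $b<\ell(I_2(d'))$ gives (iv). ∎

**Lemma 14.** *We have $|T|\le2s$.*

*Proof.* Take $a$, $b$ and $t$ from Lemma 13. On the list $(0,a,p,1,1,y,b,2)$, the scores are at least as follows. Every color appears in some row.

| Color | Entries covered | Score |
|---|---|---|
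| in $T$ | $1,1,p,y$, and $a$ or $b$ | 5 |
| high, in $C_1$ | $1,1$, and two of $a,p,y,b$ | 4 |
| in $(C_0\cap C_2)\setminus(C_1\cup D)$ | $0,2$, and either $a,p$ or $y,b$ | 4 |
| low, in $D$ | $0,a,b,2$ | 4 |
| high, in $D$ | $0,2$, and $a$ or $b$ | 3 |
| in $E$ | $0,a,p$ | 3 |
| in $G$ | $y,b,2$ | 3 |
| low, in $C_1$ | $1,1$ | 2 |

We add two points $u\in[-1,0]$ and $z\in[2,3]$ so that every color scores at least 4. Lemma 6 then gives $4H+|T|\le10\omega$, which is the claim. Only the last four rows need attention.

Let $P^-$ be the set of low colors in $C_1$ that cover neither 0 nor $p$. They are not in $F$, so $P^-\subseteq C_{-1}$. Let $P^+$ be the set of low colors in $C_1$ that cover neither $y$ nor 2. They are not in $R$, so $P^+\subseteq C_3$ by Lemma 9(c). Put
$$u^*=\min\big(\{0\}\cup\{r(I_{-1}(c)):c\in P^-\}\big),\qquad z^*=\max\big(\{2\}\cup\{\ell(I_3(c)):c\in P^+\}\big).$$

Let $d\in D$ be high. For $c\in P^-$, the interval $I_0(d)$ meets the lower color $c$. The point $p$ separates it from $I_1(c)$, so it intersects $I_{-1}(c)$. Likewise, $I_2(d)$ intersects $I_3(c)$ for $c\in P^+$. Hence
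$$u^*\in I_0(d)\quad\text{and}\quad z^*\in I_2(d)\qquad\text{for every high }d\in D.\tag{3}$$

**Case (1): $u^*<x$.** Take $u=x$ and $z=3$. The high colors of $D$ cover $x$ by (3). The colors of $G$ cover $x$ by Lemma 9(a). A color of $E$ either covers 3, or lies in $T'\subseteq L$ and covers $x$.

Let $c\in C_1$ be low. It covers one of $y,2,3$, because $P^+\subseteq C_3$. If it also covers one of $x,0,p$, it scores at least 4. Otherwise $c\in W$ and $p\notin I_1(c)$, so $y\in I_1(c)$ by (2). If $c$ covers 2 or 3, it again scores at least 4.

In the remaining situation, $c\in R$ by Lemma 9(c). So $I_1(c)$ meets every color $d\in D$. As it avoids $p$, it does so in $I_2(d)$. By (iv), $I_1(c)$ contains $b$. Thus $c$ covers the four entries $1,1,y,b$.

**Case (2): $u^*\ge x$.** We will choose $u\le u^*$ and $z\ge z^*$, with equality in at least one place. Then the colors of $P^-$ cover $u$ and those of $P^+$ cover $z$. So every low color of $C_1$ covers one of $u,0,p$ and one of $y,2,z$, and it scores at least 4. By (3), so does every high color of $D$. It remains to make every color of $E\cup G$ cover $u$ or $z$.

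Call $c\in E$ *short* if $u^*\notin I_0(c)$, and call $c\in G$ *short* if $z^*\notin I_2(c)$. If no color is short, take $u=u^*$ and $z=z^*$. Otherwise, let the pivot $e$ be the highest short color.

**Case (2.a): $e\in G$.** Take $z=z^*$ and
$$u=\min\big(\{u^*\}\cup\{r(I_{-1}(g)):g\in G,\ g\le e\}\big).$$

- The colors of $G$ up to $e$ cover $u$. Those above $e$ are not short, so they cover $z$.
- Let $c\in E$ with $c>e$. Then $I_0(c)$ contains $u^*$. It meets each color $g\le e$ of $G$, necessarily in $I_{-1}(g)$. Hence it contains $u$.
- Let $c\in E$ with $c<e$. Then $c$ meets $I_2(e)$, necessarily in column 3. Since $r(I_2(e))<z^*$, it covers $z$.

**Case (2.b): $e\in E$.** Take $u=u^*$ and
$$z=\max\big(\{z^*\}\cup\{\ell(I_3(c)):c\in E\cap C_3,\ c\le e\}\big).$$

- The colors of $E$ above $e$ cover $u$, and those of $E\cap C_3$ up to $e$ cover $z$. Any other $c\in E$ lies in $T'\subseteq L$. Then $I_0(c)\supseteq[x,0]$, which contains $u$.
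- Let $g\in G$ with $g>e$. Then $I_2(g)$ contains $z^*$. It meets each color $c\le e$ of $E\cap C_3$, necessarily in $I_3(c)$. Hence it contains $z$.
- Let $g\in G$ with $g<e$. Then $I_{-1}(g)$ intersects $I_0(e)$. Since $\ell(I_0(e))>u^*$, the color $g$ covers $u$. ∎

#### Proof of Proposition 8

Lemmas 12 and 14 give $|L|+|T|\le3s$. By (1), $H-2\omega\le15\omega-6H$, that is, $7H\le17\omega$. ∎

## 5 Lower bound: A matching construction

**Proposition 15.** *Let $m\ge1$ and $0<\eta<\frac1{16}$. There is an instance with optimum at most $7m+1$ on which FirstFit uses $17m$ colors. Each of its intervals has length in $[1-6\eta,1+6\eta]$, and has its endpoints within $8\eta$ of $n-\frac12$ and $n+\frac12$, respectively, for some integer $n$.*

*Proof.* **The pattern.** There are 17 *types*. An *entry* $(i,j)$ in column $n$ stands for the interval
$$[\,n-\tfrac12+i\eta,\ n+\tfrac12+j\eta\,].$$
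The entries in columns $-2,\dots,3$ are the bold pairs in the table. The pairs in angle brackets are explained below.

| Type | −2 | −1 | 0 | 1 | 2 | 3 |
|---|---|---|---|---|---|---|
| 17 | | | **(1,5)** | | | |
| 16 | | | ⟨−∞,3⟩ | **(3,6)** | | |
| 15 | | | ⟨−∞,4⟩ | **(4,7)** | | |
| 14 | | **(1,2)** | ⟨2,∞⟩ | ⟨−∞,4⟩ | **(4,6)** | |
| 13 | | **(2,3)** | ⟨3,∞⟩ | ⟨−∞,5⟩ | **(5,7)** | |
| 12 | **(5,5)** | ⟨5,∞⟩ | ⟨−∞,1⟩ | **(1,4)** | ⟨4,6⟩ | **(6,6)** |
| 11 | **(7,7)** | ⟨7,∞⟩ | ⟨−∞,2⟩ | **(2,5)** | ⟨5,7⟩ | **(7,7)** |
| 10 | **(1,1)** | ⟨1,2⟩ | **(2,6)** | ⟨6,∞⟩ | ⟨−∞,4⟩ | **(4,4)** |
| 9 | **(2,2)** | ⟨2,3⟩ | **(3,7)** | ⟨7,∞⟩ | ⟨−∞,5⟩ | **(5,5)** |
| 8 | | **(3,4)** | ⟨4,∞⟩ | ⟨−∞,2⟩ | **(2,2)** | |
| 7 | | **(4,5)** | ⟨5,∞⟩ | ⟨−∞,3⟩ | **(3,3)** | |
| 6 | **(3,3)** | ⟨3,4⟩ | **(4,3)** | ⟨3,6⟩ | **(6,4)** | |
| 5 | **(4,4)** | ⟨4,5⟩ | **(5,4)** | ⟨4,7⟩ | **(7,5)** | |
| 4 | | **(5,7)** | ⟨7,6⟩ | **(6,2)** | ⟨2,2⟩ | **(2,2)** |
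| 3 | | **(6,6)** | ⟨6,7⟩ | **(7,3)** | ⟨3,3⟩ | **(3,3)** |
| 2 | **(6,6)** | ⟨6,6⟩ | **(6,1)** | ⟨1,1⟩ | **(1,1)** | |
| 1 | | **(7,1)** | **(7,2)** | **(5,1)** | ⟨1,1⟩ | **(1,1)** |

Extend each of the types $1,\dots,14$ periodically in both directions.

- It has exactly one entry in the columns $-2,-1$. If this is $(i,j)$ in column $n$, add the entry $(i,i)$ in the columns $n-2,n-4,\dots$.
- It has exactly one entry in the columns $2,3$. If this is $(i,j)$ in column $n$, add the entry $(j,j)$ in the columns $n+2,n+4,\dots$.

If a type has no entry in column $n$, its *gap* there is $\langle g,h\rangle$. Here $g$ is the second coordinate of its entry in column $n-1$, or $-\infty$ if there is none. Similarly, $h$ is the first coordinate of its entry in column $n+1$, or $\infty$ if there is none.

The pattern has two properties.

(A) Every column has seven entries. Their first coordinates form a permutation of $1,\dots,7$, and so do their second coordinates.

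(B) If $(i,j)$ is an entry and $\langle g,h\rangle$ is the gap of a lower type in the same column, then $g>i$, or $h<j$, or $(g,h)=(i,j)$.

Property (A) is read off the table and is inherited by the extension. For (B) in the columns $-1,\dots,2$, compare each bold pair with the bracketed pairs beneath it. In every other column, only the types $1,\dots,14$ have entries, and all their entries and gaps have two equal coordinates. So (B) holds there as well.

**The coloring.** For each type $\tau$ and each $k\in\{0,\dots,m-1\}$, translate the intervals of type $\tau$ by $k\eta/m$ and give them the color $(\tau-1)m+k+1$. Each interval in column $n$ contains $n$ and no other integer. Only type 1 has entries in adjacent columns, and these intervals are disjoint because $1<7$ and $2<5$. So the coloring is proper.

Let $J$ come from an entry $(i,j)$ in column $n$, translated by $\alpha\eta$. Consider a lower color, translated by $\alpha'\eta$. Note that $\alpha,\alpha'\in[0,1)$. If the type of this color has an entry in column $n$, the color meets $J$ at $n$. Otherwise its type is lower than that of $J$, and (B) applies to its gap $\langle g,h\rangle$.

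- If $g>i$, then $g+\alpha'>i+\alpha$, and its interval in column $n-1$ intersects $J$.
- If $h<j$, then $h+\alpha'<j+\alpha$, and its interval in column $n+1$ intersects $J$.
- If $(g,h)=(i,j)$, the first of these intersections occurs when $\alpha'\ge\alpha$, and the second when $\alpha'\le\alpha$.

Thus every interval meets all lower colors.

**The optimum.** By (A), the $7m$ right endpoints of column $n$ are distinct, and they are exactly the left endpoints of column $n+1$. Let $X$ be this set of points. A point $q\in[n,n+1]$ lies in
$$|X\cap[q,\infty)|+|X\cap(-\infty,q]|\le7m+1$$
intervals.

**A finite instance.** Keep one interval of color $17m$. Recursively, for each kept interval, keep one neighbor of each lower color. Colors decrease along the recursion, so finitely many intervals are kept. They carry a Grundy coloring with $17m$ colors, which FirstFit reproduces. ∎

#### Proof of Theorem 1

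Each interval $[n+\alpha,n+1+\beta]$ contains exactly one point of $\mathbb Z+\frac12$. After translation by a suitable half-integer, the instance is regular, and Proposition 8 gives the upper bound.

The lower bound is trivial for $\omega\le7$. Otherwise, apply Proposition 15 with $m=\lfloor(\omega-1)/7\rfloor$ and $\eta=\varepsilon/16$, and translate by $\frac12$. Add $\omega$ copies of a distant unit interval with integral endpoints to make the optimum exactly $\omega$. ∎

## 6 General case: Intervals with arbitrary endpoints

#### Proof of Theorem 2

**Lower bound.** Since $\mathrm{CR}$ is nondecreasing, we may assume that $\varepsilon<\frac12$. For $\eta=\varepsilon/16$ we have $(1+6\eta)/(1-6\eta)\le1+\varepsilon$. After scaling by $1/(1-6\eta)$, the instances constructed for Theorem 1 have all their lengths in $[1,1+\varepsilon]$. Hence $\mathrm{CR}(\varepsilon)\ge17/7$.

**Upper bound.** We make the instance regular by deleting few colors. Let $I$ be an interval of color $H$, and delete all other intervals of this color. Put $\Theta=(r(I)-1,\ \ell(I)+1)$. This set has length between $1-\varepsilon$ and 1. For $\theta\in\Theta$, the only point of $\theta+\mathbb Z$ in $I$ is $\theta$.

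Call an interval $J$ *bad for $\theta$* if it contains both $\theta+n$ and $\theta+n+1$ for some $n\in\{-3,\dots,2\}$. In that case $\theta+n\in[\ell(J),\ell(J)+\varepsilon]$. Let $B(\theta)$ be the number of bad intervals. The six sets $\Theta+n$ are disjoint and lie in a half-open window $U$ of length 6. Therefore
$$\int_\Theta B(\theta)\,d\theta\le\int_0^\varepsilon\big|\{J:\ell(J)+v\in U\}\big|\,dv\le6\varepsilon\omega.$$
The last step holds because intervals with left endpoints in a window $[q,q+1)$ all contain $q+1$, so there are at most $\omega$ of them.

Since $\varepsilon\le\frac17$, some $\theta\in\Theta$ satisfies
$$B(\theta)\le\frac{6\varepsilon\omega}{1-\varepsilon}\le7\varepsilon\omega.$$
Delete every color that has a bad interval, renumber the colors, and translate $\theta$ to 0. The interval $I$ survives. The result is a regular instance with at least $H-7\varepsilon\omega$ colors and optimum at most $\omega$. Proposition 8 gives $H\le(\frac{17}{7}+7\varepsilon)\omega$. ∎

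## 7 Conclusion

As the uncertainty in the lengths tends to zero, the asymptotic ratio of FirstFit tends to $17/7$. This is above its ratio on closed unit intervals and on open/closed unit intervals. The jump is specific to the algorithm, since the guarantee of [2] tends to 2.

Proposition 8 makes no use of lengths. It applies whenever some set of points hits every interval exactly once, because an increasing change of coordinates makes such an instance regular. The graphs with such a representation are the *exactly hittable interval graphs* of [4]. Our lower-bound instances belong to this class, so the asymptotic ratio of FirstFit on it is also exactly $17/7$.

For $0<\varepsilon\le\frac12$ we have shown that $17/7\le\mathrm{CR}(\varepsilon)\le5/2$, but we have not determined $\mathrm{CR}(\varepsilon)$ at any fixed positive $\varepsilon$. It is open whether it equals $17/7$ for all sufficiently small $\varepsilon$. Our construction also uses more than two lengths, and it is open whether the lengths $1$ and $1+\varepsilon$ alone can force the ratio $17/7$.

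## References

[1] M. Chrobak and M. Ślusarek. On some packing problem related to dynamic storage allocation. *RAIRO Informatique Théorique et Applications*, 22(4):487–499, 1988.

[2] J. Chybowska-Sokół, G. Gutowski, K. Junosza-Szaniawski, P. Mikos, and A. Polak. Online coloring of short intervals. *European Journal of Combinatorics*, 118:103919, 2024.

[3] I. R. Curbelo. Online coloring of short interval graphs and two-count interval graphs. arXiv:2412.17193.

[4] S. M. Dhannya, N. S. Narayanaswamy, and K. K. Nisha. Exactly hittable interval graphs. arXiv:2301.00387.

[5] L. Epstein and M. Levy. Online interval coloring and variants. In *ICALP 2005*, LNCS 3580, pages 602–613.

[6] S. Faghfoor Maghrebi. First-Fit uses fewer than $(3+2\sqrt2)\omega$ colors on nonempty interval graphs. arXiv:2612.35875.

[7] H. A. Kierstead, D. A. Smith, and W. T. Trotter. First-fit coloring on interval graphs has performance ratio at least 5. *European Journal of Combinatorics*, 51:236–254, 2016.

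[8] H. A. Kierstead and W. T. Trotter. An extremal problem in recursive combinatorics. *Congressus Numerantium*, 33:143–153, 1981.

[9] B. Krekelberg and A. H.-H. Liu. On the FirstFit algorithm for online unit-interval coloring. arXiv:2502.06558.

[10] N. S. Narayanaswamy and R. Subhash Babu. A note on first-fit coloring of interval graphs. *Order*, 25(1):49–53, 2008.

[11] S. V. Pemmaraju, R. Raman, and K. Varadarajan. Buffer minimization using max-coloring. In *SODA 2004*, pages 562–571.
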